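\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Risk}{\mathcal{R}}

\title{Minimax Mean Estimation under User-level Differential Privacy\\ with Imbalanced Users and Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heavy tails and unequal local sample sizes both make mean estimation harder under user-level differential privacy. Existing rates cover heavy tails for balanced users, or imbalanced users for light tails, and they are attained by estimators that first reduce each user to an average. However, we show that when both difficulties are present, every such estimator can be suboptimal by a polynomial factor. We propose an estimator in which the weight of a user depends on the magnitude of the sample being weighted. Clipping of user averages is replaced by a stopping rule, which removes the logarithmic factors caused by clipping bias. We prove upper and lower bounds for arbitrary local sample sizes, in every dimension $d$ and for every moment order $p\geq 2$. If the few largest users have comparable sizes, the bounds agree up to a constant under approximate concentrated privacy, and up to a factor $\min\{d,\ln(1/\delta)\}$ under $(\epsilon,\delta)$-privacy. The minimax rate has a regime that does not occur for balanced users.
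\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{dwork2006} limits what a published statistic reveals about one individual. When an individual contributes many samples, all of them should be protected together, which leads to user-level DP \cite{liu2020,levy2021}. The basic statistical problem in this model is mean estimation. There are $n$ users, the $i$-th user holds $m_i$ independent samples from a distribution on $\mathbb{R}^d$, and we want to estimate its mean $\mu$.

Zhao, Lai, Shen, Li, Wu and Liu \cite{zhao2024} approached this problem by minimizing a Huber loss over the user averages. For balanced users, $m_i=m$, and a bounded $p$-th moment of the norm, their Theorem 3 gives a mean squared error of order
\begin{equation}\label{eq:zhao}
\frac{1}{mn}+\left[\frac{d\ln(nd)}{mn^2\epsilon^2}+\left(\frac{d}{m^2n^2\epsilon^2}\right)^{1-\frac1p}\ln^2(nd)\right]\ln\frac1\delta ,
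\end{equation}
once there are $\tilde\Omega(d/\epsilon)$ users. Lowy \cite{lowy2026} recently reduced the number of users to $\tilde O(1/\epsilon)$ and proved that this rate is optimal up to logarithmic factors. Less is known about imbalanced users. Theorem 5 of \cite{zhao2024} is an upper bound for bounded distributions, in terms of a single parameter that measures imbalance. Cummings et al.\ \cite{cummings2022} allow general sizes, for Bernoulli samples. None of these results covers imbalance and heavy tails together.

The combined problem behaves differently from its two parts. For balanced users, the rate is the sum of the user-level rate for bounded data and the item-level rate for heavy-tailed data. For imbalanced users it can be polynomially larger than this sum. To see why, consider the part of the distribution that has probability $q$ and lies at distance $q^{-1/p}$ from the mean. If $q$ is large, a crowd of small users estimates this part well. If $q$ is small, it is better estimated by large users, each of whom observes it many times. The hardest $q$ can lie between the two extremes. An optimal estimator has to divide the work among the users separately for each $q$, and this is impossible after each user has been reduced to an average.

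Our contributions are the following.
\begin{itemize}
\item We construct an estimator with magnitude-dependent weights and bound its error for arbitrary $m_1,\ldots,m_n$ and all $p\in[2,\infty]$ (Theorem \ref{thm:upper}). The number of users it needs does not depend on $d$.
\item We prove a lower bound of the same form for all private estimators (Theorem \ref{thm:lower}). Together the two bounds identify the minimax rate (Corollary \ref{cor:match}).
\item As special cases, we remove every factor $\ln(nd)$ from \eqref{eq:zhao} (Theorem \ref{thm:balanced}), and we sharpen the imbalanced bound of \cite{zhao2024} and extend it to heavy tails (Corollary \ref{cor:gamma}).
\item We prove that user averages do not suffice (Theorem \ref{thm:averages}). In the example of Section \ref{sec:example}, the minimax risk is $\tilde\Theta(d^{-7/6})$, while every private function of the user averages has risk $\Omega(d^{-1})$.
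\end{itemize}

\section{Related Work}

\textbf{Balanced users.} Levy et al.\ \cite{levy2021} locate the user averages privately and then clip them. Narayanan, Mirrokni and Esfandiari \cite{narayanan2022} showed that $O(\epsilon^{-1}\ln(1/\delta))$ users suffice in any dimension. Heavy tails were studied in \cite{zhao2024} under moments of the norm, which is our assumption, and in \cite{agarwal2025} under directional moments. For moments of the norm, the best result we know is \cite{lowy2026}. It is tight up to powers of $\Lambda=\ln(nmd/(\epsilon\delta))$ and requires $n\gtrsim\Lambda^4/\epsilon$. It also allows a separate bound on the variance, which we do not consider, and its guarantee holds in probability without a bound on $\norm{\mu}$.

\textbf{Imbalanced users.} Besides \cite{zhao2024}, the closest work is \cite{cummings2022}. It treats Bernoulli samples whose means may vary between users. For a common mean it uses weights proportional to $\min\{m_i,\sqrt{m_im_c}\}$ with a threshold $m_c$, and a private Cram\'er--Rao argument shows optimality up to logarithms among unbiased estimators. At each fixed magnitude our weights have this form. What is new is that the threshold varies with the magnitude. Unequal sizes in the local model are studied in \cite{pla2024}.

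\textbf{Tools.} We use the stability of the Huber minimizer, following \cite{zhao2024}. We release it by propose-test-release \cite{dwork2009}, with a test based on pairwise distances as in \cite{tsfadia2022,asi2024}. Our stopping rule is analyzed with Wald's identities \cite{wald1947}. A different correction of clipping bias, for Poisson counts, appears in \cite{liu2023}. Our lower bounds combine the score attack \cite{cai2023}, a form of fingerprinting \cite{bun2014}, with the van Trees argument \cite{gill1995}. A related combination is used for heterogeneous servers in \cite{cai2024}. Hard distributions with rare outliers go back to \cite{barber2014}, and outliers with random directions are used in \cite{kamath2022,narayanan2023,lowy2026}.

\section{Preliminaries}\label{sec:prelim}

The local sample sizes are public and ordered as $m_1\geq\cdots\geq m_n\geq1$. Their sum is $N$. Two datasets are adjacent if they differ only in the samples of one user. Throughout, $0<\epsilon\leq1$ and $0<\delta\leq1/3$. In the next two definitions, $Q$ and $Q'$ are the output laws of an algorithm on an arbitrary ordered pair of adjacent datasets.

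\begin{defi}[User-level DP \cite{dwork2006,levy2021}]\label{def:dp}
The algorithm is $(\epsilon,\delta)$-DP if $Q(O)\leq e^\epsilon Q'(O)+\delta$ for all measurable $O$.
\end{defi}

\begin{defi}[Approximate concentrated DP \cite{bun2016}]\label{def:cdp}
The algorithm is $\delta$-approximately $(\epsilon^2/2)$-zCDP if $Q=(1-\delta)Q_1+\delta Q_2$ and $Q'=(1-\delta)Q_1'+\delta Q_2'$ for probability measures such that both R\'enyi divergences of order $\alpha$ between $Q_1$ and $Q_1'$ are at most $\alpha\epsilon^2/2$, for every $\alpha>1$.
\end{defi}

We refer to these notions as DP and CDP. All results hold for either one, and ``private'' refers to the notion chosen. Put
\begin{equation}\label{eq:K}
K_0=\frac{\sqrt d}{\epsilon},\qquad
K=\begin{cases}K_0\sqrt{\min\{d,\ln(1/\delta)\}}&\text{under DP},\\ K_0&\text{under CDP}.\end{cases}
\end{equation}
The noise vector $W$ is chosen as follows. Under CDP, $W\sim\mathcal N(0,4\epsilon^{-2}\mathbf I)$. Under DP, $W\sim\mathcal N(0,8\epsilon^{-2}\ln(2/\delta)\mathbf I)$ if $d>\ln(1/\delta)$, and otherwise $W$ has density proportional to $e^{-\epsilon\norm w/2}$. Suppose that a statistic moves by at most $\Delta$ between two datasets. Then releasing it with noise $\Delta W$, together with one $(\epsilon/2,0)$-DP test, meets the privacy requirement for this pair of datasets. This follows from the standard guarantees of these mechanisms and from composition \cite{dwork2014,bun2016}. Every use of $W$ below is a fresh copy.

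\begin{ass}\label{ass:moment}
All samples are independent copies of a vector $X$ with mean $\mu$. For known $p\in[2,\infty]$ and $R\geq1$, we have $\norm\mu\leq R$ and $(\E\norm{X-\mu}^p)^{1/p}\leq1$. For $p=\infty$ the last condition means $\norm{X-\mu}\leq1$ almost surely.
\end{ass}

After rescaling, this includes both the bounded and the heavy-tailed models of \cite{zhao2024}. The minimax risk is $\Risk=\inf_{\hat\mu}\sup\E\norm{\hat\mu-\mu}^2$, where the infimum is over private estimators and the supremum is over distributions satisfying Assumption \ref{ass:moment}.

\textbf{Notations.} Norms are Euclidean, and $B(x,r)$ is a closed ball. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ are absolute. In particular, they do not depend on $p$. We write $\varphi(x)=\min\{x,x^2\}$ and $H_k=\sum_{i>k}\sqrt{m_i}$.

\section{The Proposed Method}\label{sec:method}

We describe the weights first, then two ways of aggregating users, and then the estimator.

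\textbf{Weights.} For any $K>0$, integer $0\leq k<n$ and $q\in(0,1]$, define
\begin{equation}\label{eq:V}
V(q;K,k)=\min_u\left\{\sum_{i>k}\frac{u_i^2}{m_iq}+K^2\max_{i>k}\frac{u_i^2}{\varphi(m_iq)}\right\},
\end{equation}
where $u=(u_i)_{i>k}$ ranges over probability vectors. Our rates are
\begin{equation}\label{eq:Phi}
\Psi(K,k)=\sup_{0<q\leq1}q^{2-\frac2p}\min\{1,V(q;K,k)\},\qquad
\Phi(K,k)=\Psi(K,k)+\min\left\{R^2,\frac{K^2}{H_k^2}\right\}.
\end{equation}
Informally, a part of the distribution with probability $q$ contributes at most $q^{1-1/p}$ to the mean, and user $i$ observes it about $m_iq$ times. The two terms in \eqref{eq:V} are the relative sampling variance and the relative privacy noise when this part is estimated with weights $u$. If $V>1$, it is better to ignore this part.

All three quantities are nondecreasing in $K$ and in $k$. Since $\sum_iu_i=1$,
\begin{equation}\label{eq:Vlow}
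V(q;K,k)\geq\frac1{Nq}+\frac{K^2}{\big(\sum_{i>k}\sqrt{\varphi(m_iq)}\big)^2}.
\end{equation}
Taking $q=1$ shows that $\Psi\geq1/N$, and that $\Phi\leq2\Psi$ if $H_k\geq K$. Thus the last term of $\Phi$ matters only when the error exceeds the spread of a single sample.

From now on $K$ is given by \eqref{eq:K}, and
\begin{equation}\label{eq:k}
n_0=\left\lceil\frac{400}{\epsilon}\ln\frac{RN}{\delta}\right\rceil,\qquad k=3n_0,\qquad n_j=2^jn_0 .
\end{equation}
The estimator requires $n>k$. We abbreviate $V(q)=V(q;K,k)$ and $\Psi=\Psi(K,k)$, and we let $u(q)$ be the minimizer in \eqref{eq:V}.

Cut the ordered users into consecutive blocks $G_0,G_1,\ldots,G_{J+1}$. Block $G_j$ has $3n_j$ users, except that the last one is nonempty and may be shorter. Only $G_0,\ldots,G_J$ are used. Each of them is split into three parts of $n_j$ users, one for each stage of the estimator. A user in $G_j$ keeps its first $M_j=\min_{i\in G_j}m_i$ samples. Block $G_j$ receives the weight of the following block:
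\[
U_j(q)=\sum_{i\in G_{j+1}}u_i(q),\qquad\text{so that}\quad\sum_{j=0}^JU_j(q)=1 .
\]
For $z\in\mathbb R^d$, let $q(z)$ be the largest $q\in\{1,\frac12,\frac14,\ldots\}$ with $\norm z\leq q^{-1/p}$, and put
\begin{equation}\label{eq:g}
g_j(z)=z\,U_j(q(z))\,\mathbf 1\{V(q(z))\leq1\}.
\end{equation}
If $p=\infty$ and $\norm z>1$, put $g_j(z)=0$. The task of block $j$ is to estimate the mean of $g_j$.

\textbf{Huber release.} For $y_1,\ldots,y_r\in\mathbb R^d$ and $T>0$, let $h_T(y)$ be the minimizer of $\sum_i\phi_T(\norm{v-y_i})$ over $v$, taking the one of least norm in case of ties. Here $\phi_T(x)=x^2/2$ for $x\leq T$ and $\phi_T(x)=Tx-T^2/2$ otherwise. Let
\[
\kappa_T(y)=\frac1r\,\#\{(i,i'):\norm{y_i-y_{i'}}>T/4\}.
\]
The procedure $\mathsf H(\mathcal J,\lambda)$ receives, for each $j\in\mathcal J$, a list $y^{(j)}$ of $n_j$ vectors, one per user. It sets $T_j=64\lambda n_j$ and draws independent Laplace variables $\zeta_j$ of scale $4/\epsilon$. If $\kappa_{T_j}(y^{(j)})+\zeta_j\leq n_j/8$ for all $j\in\mathcal J$, it returns
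\[
\sum_{j\in\mathcal J}h_{T_j}(y^{(j)})+192\lambda W.
\]
Otherwise, or if $\mathcal J$ is empty, it returns $0$.

\textbf{Stopped mean.} Put $C_1=1200$ and $C_2=2C_1+6$. Suppose that each of $r$ users holds vectors $\xi_{i1},\ldots,\xi_{iM}$. Given a scale $t$ and a pilot estimate $a$, let $S_i(l)=\sum_{l'\leq l}(\xi_{il'}-a)$. Let $\tau_i$ be the first $l$ with $\norm{S_i(l)}>(C_2-2)Mt$, or $M$ if there is none. The stopped mean is
\begin{equation}\label{eq:stopped}
\tilde\nu=a+\frac{\sum_iS_i(\tau_i)}{\max\{\sum_i\tau_i,\ rM/2\}}.
\end{equation}
When at least half of the samples are read, $\tilde\nu$ is simply the average of the samples that were read.

\textbf{The estimator.} Stage $1$, $2$ or $3$ uses the corresponding part of each block.
\begin{enumerate}
\item \emph{Centering.} Let $H=\sum_{j\leq J}n_j\sqrt{M_j}$. Each user in block $j$ supplies the average of its $M_j$ samples, multiplied by $n_j\sqrt{M_j}/H$. Let $c$ be the output of $\mathsf H(\{0,\ldots,J\},1/H)$. If $H<K$, return the projection of $c$ onto $B(0,R)$ and stop. Otherwise, transform each remaining sample $X$ into $Z=(X-c)/(2C_1+1)$, and set
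\[
\lambda=11\sqrt\Psi/K,\qquad t_j=\lambda n_j .
\]
\item \emph{Short blocks and pilots.} Let $\mathcal S=\{j\leq J:n_j\leq K\}$ and $\mathcal L=\{j\leq J:n_j>K\}$. Each user in block $j$ supplies the average of $g_j(Z)$ over its $M_j$ samples. Let $\hat\nu_{\mathcal S}$ be the output of $\mathsf H(\mathcal S,\lambda)$. For each $j\in\mathcal L$, let $a_j$ be the output of $\mathsf H(\{j\},\lambda)$, projected onto $B(0,M_jt_j)$.
\item \emph{Long blocks.} For $j\in\mathcal L$, let $\tilde\nu_j$ be the stopped mean of the vectors $g_j(Z)$ in block $j$, with scale $t_j$ and pilot $a_j$. Let $\hat\nu_{\mathcal L}=\sum_{j\in\mathcal L}\tilde\nu_j+8C_2\lambda W$.
\end{enumerate}
The output $\hat\mu$ is the projection of $c+(2C_1+1)(\hat\nu_{\mathcal S}+\hat\nu_{\mathcal L})$ onto $B(0,R)$. Computation is discussed in Appendix \ref{app:implement}.

\section{Analysis: Balanced Users}\label{sec:balanced}

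Users in one block keep the same number of samples, so we begin with the sensitivity of the two aggregates on a balanced group. We then state the privacy guarantee and the rate for $m_i=m$.

\emph{1) The Huber minimizer.} It is stable whenever most points are close together.

\begin{lem}\label{lem:huber}
Let $r>16$, and suppose that at least $3r/4$ of $y_1,\ldots,y_r$ lie in $B(x,T/4)$. Then $\norm{h_T(y)-x}\leq3T/4$. If $y'$ differs from $y$ in one point, then $\norm{h_T(y)-h_T(y')}\leq3T/r$.
\end{lem}

This is a variant of Lemma 2 of \cite{zhao2024}, and it is proved in Appendix \ref{app:huber}. The Huber minimizer may have a bias of order $T$. This is acceptable for pilots and short blocks, but not for long blocks.

\emph{2) The stopped mean.} It is stable on every dataset.

\begin{lem}\label{lem:stop}
If $a$ and all $\xi_{il}$ lie in $B(0,Mt)$, then replacing the vectors of one user by other vectors in this ball moves \eqref{eq:stopped} by at most $8C_2t/r$.
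\end{lem}

The proof is in Appendix \ref{app:stop}. Clipping the user averages at radius $O(t)$ would give a similar sensitivity, but with a bias that does not decrease with $r$. This is why earlier estimators enlarge the radius by logarithmic factors. In contrast, a stopped sum of centered samples has mean exactly zero.

\begin{thm}\label{thm:privacy}
For arbitrary local sample sizes with $n>k$, the estimator $\hat\mu$ is private.
\end{thm}

Appendix \ref{app:privacy} gives the proof, which makes no assumption on the data. For random data we obtain the following rate. Here and below, $c_0=10^{-3}$.

\begin{thm}\label{thm:balanced}
Let $m_i=m$ for all $i$, let $n\geq2k$, and put
\[
F(x)=\frac1{mn}+\min\left\{R^2,\ \frac{x^2}{mn^2}+\left(\frac{x}{mn}\right)^{2-\frac2p}\right\}.
\]
Under Assumption \ref{ass:moment}, $\E\norm{\hat\mu-\mu}^2\lesssim F(K)$. If $\delta\leq c_0\epsilon/\sqrt d$, then $\Risk\gtrsim F(K_0)$.
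\end{thm}

This theorem is derived from the general bounds of the next section in Appendix \ref{app:cor}.

\begin{rmk}
Since $K^2\leq d\ln(1/\delta)/\epsilon^2$, the upper bound removes all factors $\ln(nd)$ from \eqref{eq:zhao}. It also has none of the logarithms of $n$, $m$ and $d$ that appear in \cite{lowy2026}. The rate is exact up to constants under CDP, and under DP in any fixed dimension.
\end{rmk}

\section{Analysis: Imbalanced Users}\label{sec:imbalanced}

We now allow arbitrary $m_i$. The next lemma is the reason for the choice \eqref{eq:g}.

\begin{lem}\label{lem:weights}
We have $\norm{g_j(z)}\leq M_jt_j$ for all $z$ and $j$. If $(\E\norm Z^p)^{1/p}\leq1$, then
\[
\E\norm{g_j(Z)}^2\leq M_jt_j^2,\qquad
\sum_{j=0}^J\frac{\E\norm{g_j(Z)}^2}{n_jM_j}\leq18\Psi,\qquad
\Big\lVert\E Z-\sum_{j=0}^J\E g_j(Z)\Big\rVert\leq3\sqrt\Psi .
\]
\end{lem}

The proof is in Appendix \ref{app:weights}. Estimating each magnitude separately would lose a factor depending on the number of magnitudes. We avoid this loss because all magnitudes share one moment constraint, and because they are added up before any noise is added.

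\subsection{The Minimax Rate}

The following two theorems are our main result.

\begin{thm}\label{thm:upper}
Let $K$ and $k$ be given by \eqref{eq:K} and \eqref{eq:k}, and let $n>k$. For arbitrary local sample sizes, under Assumption \ref{ass:moment},
\[
\E\norm{\hat\mu-\mu}^2\lesssim\Phi(K,k).
\]
\end{thm}

\begin{thm}\label{thm:lower}
Let $\delta\leq c_0\epsilon/\sqrt d$, $k_0=\lfloor c_0/\epsilon\rfloor$ and $n>k_0$. For arbitrary local sample sizes,
\[
\Risk\gtrsim\Phi(K_0,k_0).
\]
\end{thm}

The proofs are in Appendices \ref{app:upper} and \ref{app:lower}. For the lower bound, we measure the correlation of an estimator with the score of each user. For an accurate estimator these correlations sum to about one. Orthogonality of the scores bounds their weighted sum of squares, and privacy bounds each of them. So the estimator itself provides weights $u$ for which \eqref{eq:V} is small.

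Both bounds leave out the largest users, because a private estimator cannot rely on very few individuals. The difference between $k_0$ and $k$ is harmless unless these users are much larger than the next ones.

\begin{cor}\label{cor:match}
Let $\delta\leq c_0\epsilon/\sqrt d$, $n\geq2k$ and $m_1\leq Am_{2k}$. Then
\[
\Phi(K_0,0)\lesssim\Risk\lesssim A^2\,\Phi(K_0,0)\cdot
\begin{cases}\min\{d,\ln(1/\delta)\}&\text{under DP},\\1&\text{under CDP}.\end{cases}
\]
\end{cor}

\begin{rmk}
Without any condition on the sizes, the bounds still match up to a logarithmic change of $\epsilon$. Put $\epsilon'=c_0/k\asymp\epsilon/\ln(RN/\delta)$, and suppose that $n>k$ and $\delta\leq c_0\epsilon'/\sqrt d$. Since $\sqrt d/\epsilon'\geq K$, Theorem \ref{thm:lower} shows that every estimator that is private at level $\epsilon'$ has worst-case risk $\gtrsim\Phi(K,k)$.
\end{rmk}

We can also state a bound in terms of the degree of imbalance $\gamma$ from Assumption 3 of \cite{zhao2024}.

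\begin{cor}\label{cor:gamma}
Let $\gamma\geq1$, and suppose that the users with $m_i>\gamma N/n$ hold at most $N/2$ samples in total. If $n\geq4\gamma k$, then under Assumption \ref{ass:moment},
\[
\E\norm{\hat\mu-\mu}^2\lesssim\frac1N+\frac{\gamma K^2}{Nn}+\left(\frac KN\right)^{2-\frac2p}.
\]
\end{cor}

For $p=\infty$ the last term is dominated by the second. We then recover Theorem 5 of \cite{zhao2024} without its factor $\ln^2(Nnd)$, and with a condition on $n$ that is free of $d$. Both corollaries are proved in Appendix \ref{app:cor}.

\subsection{Estimators Based on User Averages}

Call an estimator \emph{average-based} if it depends on the data only through the $n$ user averages. The mean estimators of \cite{levy2021,zhao2024} and Algorithm 1 of \cite{lowy2026} are of this kind, whatever weights and thresholds are used.

\begin{thm}\label{thm:averages}
Let $p<\infty$ and $\delta\leq c_0\epsilon/\sqrt d$. Suppose that $n'\geq1$ users have $M$ samples each and the other $n''\geq K_0$ users have one sample each. Every private average-based estimator has worst-case mean squared error
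\[
\gtrsim\frac1p\min\left\{\frac{K_0^2}{Mn'^2},\ \left(\frac{K_0}{n''}\right)^{2-\frac2p}\right\}.
\]
\end{thm}

The two terms are privacy costs that the two populations incur on their own. The proof, in Appendix \ref{app:averages}, uses a distribution whose bulk hides the rare samples inside the average of a large user.

\section{An Example}\label{sec:example}

Let $t$ be a large integer, and take $p=4$, $R=\epsilon=1$, $\delta=t^{-20}$ and $d=t^8$, so that $K_0=t^4$. There are $t^4$ large users with $t^6$ samples each, and $t^8$ small users with one sample each. Since $k=O(\ln t)$, Corollary \ref{cor:match} applies with $A=1$. Write $V=V(q;K_0,0)$.

Uniform weights on the small users give $V\leq2t^{-8}q^{-2}$. Hence $q^{3/2}V\leq2t^{-7}$ for $q\geq t^{-2}$. For $t^{-6}\leq q\leq t^{-2}$, uniform weights on the large users give $V\leq2t^{-6}q^{-1}$, and again $q^{3/2}V\leq2t^{-7}$. For smaller $q$ we have $q^{3/2}\leq t^{-9}$. Conversely, \eqref{eq:Vlow} gives $V\geq t^{-4}/4$ at $q=t^{-2}$. As $K_0^2/H_0^2\asymp t^{-8}$, we conclude that $\Phi(K_0,0)\asymp t^{-7}$. For $p=\infty$, the bound from the small users gives $\Phi(K_0,0)\asymp t^{-8}$.

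The table lists the resulting risks under CDP. Under DP the upper bounds gain a factor $O(\ln d)$.

\begin{center}
\begin{tabular}{ll}
\hline
Problem & Mean squared error\\
\hline
Item-level privacy, $N$ samples, $p=4$ (Theorem \ref{thm:balanced} with $m=1$) & $\asymp d^{-9/8}$\\
User-level privacy, bounded data & $\asymp d^{-1}$\\
User-level privacy, $p=4$ & $\asymp d^{-7/8}$\\
User-level privacy, $p=4$, average-based (Theorem \ref{thm:averages}) & $\gtrsim d^{-3/4}$\\
\hline
\end{tabular}
\end{center}

The minimax risk is therefore polynomially larger than the sum of the first two rows, and polynomially smaller than the risk of any average-based estimator.

The last gap is wider in terms of $d$ if we take $d=t^6$, with $t^3$ large users of size $t^6$ and $t^7$ small users. The small users then give $V\leq t^{-7}q^{-1}+t^{-8}q^{-2}$, and the other bounds on $V$ are unchanged. The minimax risk is again of order $t^{-7}=d^{-7/6}$, while average-based estimators have risk $\gtrsim t^{-6}=d^{-1}$.

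\section{Conclusion}

We have characterized the risk of user-level private mean estimation for imbalanced users and heavy tails by the formula \eqref{eq:Phi}. Attaining it requires more than the user averages. Weights that depend on the magnitude of each sample are enough, and stopping in place of clipping avoids logarithmic losses.

\textbf{Limitations:} (1) Under DP in growing dimension, our bounds differ by a factor $\min\{d,\ln(1/\delta)\}$, and we do not claim that this factor is necessary. (2) If the largest $k$ users are much larger than the rest, the bounds match only after a logarithmic change of $\epsilon$. (3) The local sample sizes and the moment bound are public. (4) The constants are large, and we have not tested the method numerically.

\begin{thebibliography}{99}\small
\bibitem{agarwal2025} S. Agarwal, G. Kamath, M. Majid, A. Mouzakis, R. Silver, J. Ullman. Private mean estimation with person-level differential privacy. SODA, 2025. arXiv:2405.20405.
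\bibitem{asi2024} H. Asi, D. Liu. User-level differentially private stochastic convex optimization: efficient algorithms with optimal rates. AISTATS, 2024.
\bibitem{barber2014} R. F. Barber, J. C. Duchi. Privacy and statistical risk: formalisms and minimax bounds. arXiv:1412.4451, 2014.
\bibitem{bun2016} M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem{bun2014} M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
\bibitem{cai2024} T. T. Cai, A. Chakraborty, L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755, 2024.
\bibitem{cai2023} T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.
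\bibitem{cummings2022} R. Cummings, V. Feldman, A. McMillan, K. Talwar. Mean estimation with user-level privacy under data heterogeneity. NeurIPS, 2022. arXiv:2307.15835.
\bibitem{dwork2009} C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.
\bibitem{dwork2006} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{dwork2014} C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science, 2014.
\bibitem{gill1995} R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. Bernoulli, 1995.
\bibitem{kamath2022} G. Kamath, A. Mouzakis, V. Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. NeurIPS, 2022.
\bibitem{levy2021} D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri, A. T. Suresh. Learning with user-level privacy. NeurIPS, 2021.
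\bibitem{liu2020} Y. Liu, A. T. Suresh, F. Yu, S. Kumar, M. Riley. Learning discrete distributions: user vs item-level privacy. NeurIPS, 2020.
\bibitem{liu2023} Y. Liu, A. T. Suresh, W. Zhu, P. Kairouz, M. Gruteser. Algorithms for bounding contribution for histogram estimation under user-level privacy. ICML, 2023.
\bibitem{lowy2026} A. Lowy. Optimal user-level private stochastic convex optimization and mean estimation with heavy tails. arXiv:2611.28460, 2026.
\bibitem{narayanan2023} S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289, 2023.
\bibitem{narayanan2022} S. Narayanan, V. Mirrokni, H. Esfandiari. Tight and robust private mean estimation with few users. ICML, 2022.
\bibitem{pla2024} C. Pla, H. Richard, M. Vono. Distribution-aware mean estimation under user-level local differential privacy. arXiv:2410.09506, 2024.
\bibitem{tsfadia2022} E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer. FriendlyCore: practical differentially private aggregation. ICML, 2022.
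\bibitem{wald1947} A. Wald. Sequential Analysis. Wiley, 1947.
\bibitem{zhao2024} P. Zhao, L. Lai, L. Shen, Q. Li, J. Wu, Z. Liu. A Huber loss minimization approach to mean estimation under user-level differential privacy. NeurIPS, 2024. arXiv:2405.13453.
\end{thebibliography}

\appendix

\section{Comments on Implementation}\label{app:implement}

The weights depend only on public quantities. By \eqref{eq:Vlow}, $V(q)>1$ for $q<1/N$, so only $O(\ln N)$ of the convex programs \eqref{eq:V} are needed. The proof of Lemma \ref{lem:weights} uses only dyadic $q$, so the supremum defining $\Psi$ may be restricted to these values when setting $\lambda$. Apart from the weights, the estimator uses $O(Nd+n^2d)$ arithmetic operations and $O(\ln n)$ Huber minimizations. We analyze it with exact minimizers.

\section{Proof of Lemma \ref{lem:huber}}\label{app:huber}

Let $L$ and $L'$ be the Huber objectives of $y$ and $y'$. Each summand is convex and has gradient of norm at most $T$. Hence $\norm{\nabla L-\nabla L'}\leq2T$ everywhere.

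Call $y_i$ an inlier if it lies in $B(x,T/4)$. On $B(x,3T/4)$, the summand of an inlier equals $\norm{v-y_i}^2/2$. Let $v=x+(3T/4)e$ for a unit vector $e$. Each inlier has $\langle e,v-y_i\rangle\geq T/2$, so
\[
\langle e,\nabla L(v)\rangle\geq\frac{3r}4\cdot\frac T2-\frac r4\,T=\frac{rT}8>2T .
\]
Thus both $L$ and $L'$ have positive outward derivative on the boundary of $B(x,3T/4)$. By convexity, all their minimizers lie in this ball. On the ball, $L$ is $(3r/4)$-strongly convex. With $h=h_T(y)$ and $h'=h_T(y')$, we get
\[
\frac{3r}4\norm{h-h'}\leq\norm{\nabla L(h')}=\norm{\nabla L(h')-\nabla L'(h')}\leq2T,
\]
which proves the lemma.

\section{Proof of Lemma \ref{lem:stop}}\label{app:stop}

Each increment $\xi_{il}-a$ has norm at most $2Mt$, so $\norm{S_i(\tau_i)}\leq C_2Mt$. Write $\tilde\nu=a+Y/\max\{\omega,1/2\}$, where $Y=\sum_iS_i(\tau_i)/(rM)$ and $\omega=\sum_i\tau_i/(rM)$. Then $\norm Y\leq C_2t$. Replacing one user changes $Y$ by at most $2C_2t/r$ and $\omega$ by at most $1/r$. The function $1/\max\{\omega,1/2\}$ is bounded by $2$ and is $4$-Lipschitz. So $\tilde\nu$ moves by at most $4C_2t/r+4C_2t/r$.

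\section{Proof of Lemma \ref{lem:weights}}\label{app:weights}

Block $G_{j+1}$ has at most $6n_j$ users, and each of them has $m_i\leq M_j$. Cauchy--Schwarz and the first term of \eqref{eq:V} give
\begin{equation}\label{eq:U1}
\sum_j\frac{U_j(q)^2}{n_jM_j}\leq6\sum_{i>k}\frac{u_i(q)^2}{m_i}\leq6qV(q).
\end{equation}
The second term of \eqref{eq:V} gives $u_i(q)^2\leq\varphi(M_jq)V(q)/K^2$ for $i\in G_{j+1}$. Hence
\begin{equation}\label{eq:U2}
U_j(q)^2\leq36n_j^2\,\varphi(M_jq)V(q)/K^2 .
\end{equation}

Fix $z$ for which $q=q(z)$ is defined. Since $\norm z\leq q^{-1/p}$, the definition of $\Psi$ implies
\begin{equation}\label{eq:key}
\norm z^2\min\{1,V(q)\}\leq\Psi/q^2 .
\end{equation}
If $V(q)\leq1$, we combine \eqref{eq:key} with \eqref{eq:U1} and \eqref{eq:U2}, and note that $\sum_jg_j(z)=z$. If $V(q)>1$, all $g_j(z)$ vanish and \eqref{eq:key} bounds $\norm z$. Using $t_j^2=121n_j^2\Psi/K^2$, we obtain in both cases
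\begin{equation}\label{eq:pointwise}
\norm{g_j(z)}^2\leq\frac{t_j^2}3\min\left\{\frac{M_j}q,M_j^2\right\},\quad
\sum_j\frac{\norm{g_j(z)}^2}{n_jM_j}\leq\frac{6\Psi}q,\quad
\Big\lVert z-\sum_jg_j(z)\Big\rVert\leq\frac{\sqrt\Psi}q .
\end{equation}
In particular $\norm{g_j(z)}\leq M_jt_j$. This also holds when $q(z)$ is undefined, since then $g_j(z)=0$.

For finite $p$, the maximality of $q(z)$ gives $1/q(z)\leq1+2\norm z^p$. For $p=\infty$, we have $q(Z)=1$ almost surely. In either case $\E[1/q(Z)]\leq3$. Taking expectations in \eqref{eq:pointwise} finishes the proof.

\section{Proof of Theorem \ref{thm:privacy}}\label{app:privacy}

We first show that $\mathsf H(\mathcal J,\lambda)$ is private. Take two inputs that differ in one vector of block $j$.

\textbf{Case 1: $\kappa_{T_j}>n_j/4$ for both inputs.} The test of block $j$ passes with probability at most $e^{-\epsilon n_j/32}\leq\delta$. Both outputs equal $0$ with probability at least $1-\delta$, so Definitions \ref{def:dp} and \ref{def:cdp} hold for this pair.

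\textbf{Case 2: $\kappa_{T_j}\leq n_j/4$ for at least one input.} By averaging, some point of that list has at least $3n_j/4$ points within distance $T_j/4$. By Lemma \ref{lem:huber}, the sum of the minimizers differs by at most $3T_j/n_j=192\lambda$ between the two inputs. Only the test of block $j$ is affected by the change, and it is $(\epsilon/2,0)$-DP because $\kappa_{T_j}$ has sensitivity at most $2$. By the choice of $W$, the tests and the noisy sum together meet the privacy requirement. The output is a function of them.

Next fix $c$ and the pilots. By Lemmas \ref{lem:stop} and \ref{lem:weights}, $\sum_{j\in\mathcal L}\tilde\nu_j$ has sensitivity at most $\max_j8C_2t_j/n_j=8C_2\lambda$. So $\hat\nu_{\mathcal L}$ is private.

The data of any one user enter at most one of these releases. Earlier releases do not depend on this user, and later ones depend on this user only through that release. The theorem follows by conditioning on the earlier releases and by post-processing.

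\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We need one accuracy lemma for each aggregate.

\begin{lem}\label{lem:Hacc}
Suppose that for each $j\in\mathcal J$ the vectors of block $j$ are i.i.d.\ copies of a vector $y$ with mean $\nu_j$ and $\E\norm{y-\nu_j}^2\leq(\lambda n_j)^2$. With probability at least $1-3\sum_{j\in\mathcal J}e^{-\epsilon n_j/192}$, the output of $\mathsf H(\mathcal J,\lambda)$ is within $C_1\lambda(K+\sum_{j\in\mathcal J}n_j)$ of $\sum_{j\in\mathcal J}\nu_j$.
\end{lem}

\begin{proof}
We may assume that $\mathcal J$ is nonempty. A vector of block $j$ lies outside $B(\nu_j,T_j/8)$ with probability at most $1/64$. By the Chernoff bound, at most $n_j/32$ vectors do so, except with probability $e^{-n_j/192}$. In that case $\kappa_{T_j}\leq n_j/16$, so the test fails with probability at most $e^{-\epsilon n_j/64}$. Moreover, Lemma \ref{lem:huber} places the minimizer within $48\lambda n_j$ of $\nu_j$.

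Put $x=\sum_{j\in\mathcal J}n_j$. By Lemma \ref{lem:noise}, the noise has norm at most $1152\lambda(K+x)$, except with probability $e^{-\epsilon x}$. Since $48+1152=C_1$, the claim follows.
\end{proof}

\begin{lem}\label{lem:Sacc}
For $j\in\mathcal L$, let $\tilde\nu_j$ be the stopped mean of $n_j$ users with $M_j$ vectors each, with scale $t_j$ and a fixed pilot $a_j$. Suppose that all vectors are independent, and that those of block $j$ are copies of a vector $\xi$ with mean $\nu_j$ and $\E\norm{\xi-\nu_j}^2=\sigma_j^2\leq M_jt_j^2$. Suppose also that $\norm{a_j-\nu_j}\leq2C_1t_j$. Then there is an event $E$ with $\Prob(E^c)\leq\sum_je^{-n_j/3}$ and
\[
\E\Big[\Big\lVert\sum_{j\in\mathcal L}(\tilde\nu_j-\nu_j)\Big\rVert^2\mathbf 1_E\Big]\lesssim\sum_{j\in\mathcal L}v_j,\qquad\text{where } v_j=\frac{\sigma_j^2}{n_jM_j}.
\]
\end{lem}

\begin{proof}
Consider a user $i$ in block $j$. If $\tau_i<M_j$, then some partial sum of the centered vectors $\xi_{il}-\nu_j$ has norm above $(C_2-2-2C_1)M_jt_j=4M_jt_j$. By Doob's maximal inequality, this has probability at most $M_j\sigma_j^2/(4M_jt_j)^2\leq1/16$.

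Let $\omega_j=\sum_i\tau_i/(n_jM_j)$ and $\bar\omega_j=\E\omega_j\geq15/16$. The variable $\omega_j$ is an average of $n_j$ independent variables in $[0,1]$. So its variance is at most $1/n_j$, and Hoeffding's inequality gives $\Prob(\omega_j<1/2)\leq e^{-n_j/3}$. Let $E$ be the event that $\omega_j\geq1/2$ for all $j$.

Define
\[
Y_j=\frac1{n_jM_j}\sum_i\sum_{l=1}^{M_j}(\xi_{il}-\nu_j)\mathbf 1\{\tau_i\geq l\}.
\]
The event $\{\tau_i\geq l\}$ depends only on the first $l-1$ vectors of user $i$. The summands are therefore centered and orthogonal, which gives $\E Y_j=0$ and $\E\norm{Y_j}^2\leq v_j$. On $E$ the pilot cancels in \eqref{eq:stopped}, and
\[
\tilde\nu_j-\nu_j=\frac{Y_j}{\omega_j}=\frac{Y_j}{\bar\omega_j}+\frac{Y_j(\bar\omega_j-\omega_j)}{\omega_j\bar\omega_j}.
\]
The first terms are centered and independent across blocks, so $\E\norm{\sum_jY_j/\bar\omega_j}^2\leq4\sum_jv_j$.

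On $E$, the second term has norm at most $4x_j$, where $x_j=\norm{Y_j}\,|\omega_j-\bar\omega_j|$. The $x_j$ are independent. They satisfy $\E x_j^2\leq v_j$, and $\E x_j\leq\sqrt{v_j/n_j}$ by Cauchy--Schwarz. Hence
\[
\E\Big(\sum_jx_j\Big)^2\leq\sum_jv_j+\Big(\sum_j\sqrt{v_j/n_j}\Big)^2\leq\Big(1+\sum_j\frac1{n_j}\Big)\sum_jv_j\leq2\sum_jv_j .\qedhere
\]
\end{proof}

We now prove the theorem, one stage at a time.

\textbf{Failure events.} By \eqref{eq:k}, $e^{-\epsilon n_0/192}\leq1/(9R^2N)$, and so $3\sum_{j\geq0}e^{-\epsilon n_j/192}\leq1/(R^2N)$. In each stage, the failure events of the two lemmas thus have total probability at most $1/(R^2N)$. Since $\norm{\hat\mu-\mu}\leq2R$, they contribute at most $12/N\leq12\Psi$ to the risk.

\textbf{Stage 1.} The vectors of block $j$ have mean $(n_j\sqrt{M_j}/H)\mu$, and these means sum to $\mu$. Since $p\geq2$, their mean squared deviation is at most $(n_j/H)^2$. As $\sum_jn_j\leq H$, Lemma \ref{lem:Hacc} gives
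\[
\norm{c-\mu}\leq C_1(1+K/H).
\]
Also, $H_k\leq\sum_{j\leq J}6n_j\sqrt{M_j}=6H$. If $H<K$, the squared error after projection is therefore $\lesssim\min\{R^2,K^2/H_k^2\}$, and we are done.

If $H\geq K$, then $\norm{c-\mu}\leq2C_1$. Condition on such a value of $c$. The remaining samples are independent of $c$, and $(\E\norm Z^p)^{1/p}\leq1$, so Lemma \ref{lem:weights} applies. Put $\nu_j=\E g_j(Z)$.

\textbf{Stage 2.} By Lemma \ref{lem:weights}, the vector supplied by a user in block $j$ has mean $\nu_j$ and mean squared deviation at most $t_j^2$. The $n_j$ double, so $\sum_{j\in\mathcal S}n_j\leq2K$. Lemma \ref{lem:Hacc} gives
\begin{equation}\label{eq:short}
\Big\lVert\hat\nu_{\mathcal S}-\sum_{j\in\mathcal S}\nu_j\Big\rVert\leq3C_1\lambda K\lesssim\sqrt\Psi .
\end{equation}
For $j\in\mathcal L$ it gives $\norm{a_j-\nu_j}\leq C_1\lambda(K+n_j)\leq2C_1t_j$. The projection does not increase this distance, because $\nu_j\in B(0,M_jt_j)$.

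\textbf{Stage 3.} Condition also on such pilots. Lemmas \ref{lem:Sacc}, \ref{lem:weights} and \ref{lem:noise} give
\begin{equation}\label{eq:long}
\E\Big[\Big\lVert\hat\nu_{\mathcal L}-\sum_{j\in\mathcal L}\nu_j\Big\rVert^2\mathbf 1_E\Big]\lesssim\Psi+\lambda^2K^2\lesssim\Psi .
\end{equation}
Finally, $\mu=c+(2C_1+1)\E Z$, and $\norm{\E Z-\sum_j\nu_j}\leq3\sqrt\Psi$ by Lemma \ref{lem:weights}. The last projection does not increase the error. Together with \eqref{eq:short} and \eqref{eq:long}, this shows that $\E\norm{\hat\mu-\mu}^2\lesssim\Psi$.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We first prove a lemma for a general model with parameter $\theta\in[-\rho_0,\rho_0]^d$. The users hold independent observations $D_i$, whose densities $f_{i,\theta}$ are continuously differentiable in $\theta$. Assume that the scores $s_i=\nabla_\theta\ln f_{i,\theta}(D_i)$ have mean zero. Assume also that there are statistics $I_i=I_i(D_i)\geq0$ and positive numbers $\alpha_i,\beta_i$ such that, for all $\theta$,
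\begin{equation}\label{eq:info}
\E_\theta[s_is_i^\top\mid I_i]\preceq I_i\mathbf I,\qquad\E_\theta I_i\leq\alpha_i,\qquad\E_\theta\sqrt{I_i}\leq\beta_i .
\end{equation}
Minimizing over probability vectors $(u_i)_{i>k_0}$, put
\begin{equation}\label{eq:v}
v=\min_u\left\{\sum_{i>k_0}\frac{u_i^2}{\alpha_i}+K_0^2\max_{i>k_0}\frac{u_i^2}{\beta_i^2}\right\}\ \geq\ \frac{K_0^2}{(\sum_{i>k_0}\beta_i)^2}.
\end{equation}

\begin{lem}\label{lem:score}
Let $\delta\leq c_0/K_0$. Every estimator $\hat\theta$ that is private with respect to changing one $D_i$ satisfies $\sup_\theta\E_\theta\norm{\hat\theta-\theta}^2\gtrsim d\min\{\rho_0^2,v\}$.
\end{lem}

\begin{proof}
Let $\rho=\min\{\rho_0,\sqrt v\}$. Draw the coordinates of $\theta$ independently from the density $\rho^{-1}\cos^2(\pi x/(2\rho))$ on $[-\rho,\rho]$. The score $s_0$ of this prior satisfies $\E\norm{s_0}^2=\pi^2d/\rho^2$.

Project $\hat\theta$ onto $[-\rho,\rho]^d$. This does not increase the loss, which is now at most $4d\rho^2$. Then replace the inputs of users $1,\ldots,k_0$ by fixed values. By Lemma \ref{lem:transfer} applied to indicators, the output law changes by at most $k_0(2\epsilon+2\delta)\leq4c_0$ in total variation. So the Bayes risk changes by at most $16c_0d\rho^2$.

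The modified estimator is still private. Let $e=\hat\theta-\theta$ be its error, and write $\E\norm e^2=d\eta^2$. Since $16c_0<1/(4\pi^2)$, it suffices to show that $\eta>\rho/(2\pi)$. Suppose that $\eta\leq\rho/(2\pi)$, and put $w_i=\E\langle e,s_i\rangle/d$ for $i>k_0$.

\textbf{The sum of the $w_i$.} The prior vanishes on the boundary of the cube. Integration by parts in each coordinate of $\theta$ gives $\E\langle e,s_0+\sum_{i>k_0}s_i\rangle=d$. By Cauchy--Schwarz,
\begin{equation}\label{eq:w1}
\sum_iw_i\geq1-\pi\eta/\rho\geq1/2 .
\end{equation}

\textbf{Orthogonality.} Given $\theta$, the scores are independent and centered, with $\E\norm{s_i}^2\leq d\alpha_i$. Therefore
\[
d\sum_i\frac{w_i^2}{\alpha_i}=\E\Big\langle e,\sum_i\frac{w_i}{\alpha_i}s_i\Big\rangle\leq\sqrt d\,\eta\Big(d\sum_i\frac{w_i^2}{\alpha_i}\Big)^{1/2},
\]
and so
\begin{equation}\label{eq:w2}
\sum_iw_i^2/\alpha_i\leq\eta^2 .
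\end{equation}

\textbf{Privacy.} Let $D_i'$ be an independent copy of $D_i$ given $\theta$, and let $e'$ be the error when $D_i$ is replaced by $D_i'$. Given $\theta$, the vector $e'$ has the law of $e$ and is independent of $D_i$. Thus $\E\langle e',s_i\rangle=0$.

Condition on $\theta$, on all observations $D$, and on $D_i'$. Apply Lemma \ref{lem:transfer} to the function $x\mapsto\langle x-\theta,s_i\rangle$, whose absolute value on the cube is at most $2\rho\sqrt d\norm{s_i}$. Averaging gives
\[
dw_i\leq2\epsilon\,\E\sqrt{\E[\langle e',s_i\rangle^2\mid\theta,D,D_i']}+4\delta\rho\sqrt d\,\E\norm{s_i}.
\]
By Jensen's inequality and \eqref{eq:info}, the first expectation is at most
\[
\E\sqrt{\E[\langle e',s_i\rangle^2\mid\theta,I_i]}\leq\E\sqrt{I_i\,\E[\norm e^2\mid\theta]}\leq\beta_i\sqrt d\,\eta .
\]
In the same way, $\E\norm{s_i}\leq\beta_i\sqrt d$. Using $\delta K_0\leq c_0$, we obtain
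\begin{equation}\label{eq:w3}
K_0w_i/\beta_i\leq2\eta+4c_0\rho .
\end{equation}

Now let $u$ be the probability vector proportional to the positive parts $w_i^+$. By \eqref{eq:w1}, $u_i\leq2w_i^+$. Then \eqref{eq:w2} and \eqref{eq:w3} give $v\leq4\eta^2+4(2\eta+4c_0\rho)^2<\rho^2$. This contradicts $\rho^2\leq v$.
\end{proof}

We apply the lemma to two families, one for each term of $\Phi$.

\textbf{The term $\Psi$.} Fix $q\in(0,1]$ and take $\rho_0=1/2$. Let
\[
X=\frac{q^{-1/p}}{2\sqrt d}\,\chi\,\xi,
\]
where $\chi\sim\mathrm{Bernoulli}(q)$ and, independently, $\xi\in\{-1,1\}^d$ has independent coordinates and mean $\theta$. The $L^p$ norm of $\norm X$ is $1/2$, so Assumption \ref{ass:moment} holds. The mean is $\mu=q^{1-1/p}\theta/(2\sqrt d)$.

Let $b_i$ be the number of nonzero samples of user $i$. Each of them contributes $(\xi_l-\theta_l)/(1-\theta_l^2)$ to coordinate $l$ of the score. These contributions are independent and centered, with variance at most $4/3$. Since $b_i$ is an integer with mean $m_iq$, we have $\E\sqrt{b_i}\leq\min\{m_iq,\sqrt{m_iq}\}$. So \eqref{eq:info} holds with
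\[
I_i=\tfrac43b_i,\qquad\alpha_i=\tfrac43m_iq,\qquad\beta_i^2=\tfrac43\varphi(m_iq).
\]
Then $v=\frac34V(q;K_0,k_0)$. After rescaling from $\theta$ to $\mu$, Lemma \ref{lem:score} gives
\[
\Risk\gtrsim q^{2-2/p}\min\{1,V(q;K_0,k_0)\}.
\]
Taking the supremum over $q$ yields $\Risk\gtrsim\Psi(K_0,k_0)$.

\textbf{The remaining term.} Take $\rho_0=R$ and $X=(\theta+\xi)/\sqrt d$, where the coordinates of $\xi$ are now independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Extended by zero, this density is continuously differentiable, and its Fisher information is $\pi^2$. We have $\norm\mu\leq R$ and $\norm{X-\mu}\leq1$. Condition \eqref{eq:info} holds with $I_i=\alpha_i=\beta_i^2=\pi^2m_i$. Lemma \ref{lem:score} and \eqref{eq:v} give $\Risk\gtrsim\min\{R^2,K_0^2/H_{k_0}^2\}$. This proves Theorem \ref{thm:lower}.

\section{Proofs of Corollaries \ref{cor:match} and \ref{cor:gamma} and Theorem \ref{thm:balanced}}\label{app:cor}

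\textbf{Corollary \ref{cor:match}.} The lower bound follows from Theorem \ref{thm:lower} and monotonicity in $k$. For the upper bound, take the minimizer of $V(q;K_0,0)$ and move the weight of each user $i\leq k$ to user $i+k$. We have $m_{i+k}\geq m_i/A$, and hence $\varphi(m_{i+k}q)\geq\varphi(m_iq)/A^2$. Since $(u_i+u_{i+k})^2\leq2u_i^2+2u_{i+k}^2$, each term of \eqref{eq:V} grows by a factor at most $4A^2$. Also $H_0\leq(1+\sqrt A)H_k$. Therefore
\[
\Phi(K,k)\leq4A^2(K/K_0)^2\,\Phi(K_0,0),
\]
and Theorems \ref{thm:privacy} and \ref{thm:upper} give the claim.

\textbf{Corollary \ref{cor:gamma}.} The users $i>k$ with $m_i\leq\gamma N/n$ hold $N'\geq N/2-k\gamma N/n\geq N/4$ samples. Give them weights $u_i=m_i/N'$. Then
\[
V(q)\lesssim\frac1q\left(\frac1N+\frac{\gamma K^2}{Nn}\right)+\frac{K^2}{N^2q^2}.
\]
We have $q^{1-2/p}\leq1$, and $q^{2-2/p}\min\{1,x^2/q^2\}\leq x^{2-2/p}$ for every $x>0$. So $\Psi$ satisfies the stated bound. By \eqref{eq:Vlow}, $K^2/H_k^2\leq V(1)\lesssim1/N+\gamma K^2/(Nn)$. Theorem \ref{thm:upper} finishes the proof.

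\textbf{Theorem \ref{thm:balanced}.} For the upper bound, repeat the last argument with $\gamma=1$ and $N'=(n-k)m\geq N/2$, and use $\norm{\hat\mu-\mu}\leq2R$.

For the lower bound, Theorem \ref{thm:lower} gives $\Risk\gtrsim\Phi(K_0,0)\geq1/(mn)+\min\{R^2,K_0^2/(mn^2)\}$. Put $x=K_0/(mn)$. If $x\leq1$, then \eqref{eq:Vlow} gives $V(x;K_0,0)\geq1$, so $\Psi(K_0,0)\geq x^{2-2/p}$. If $x>1$, then $x^{2-2/p}\leq K_0^2/(mn^2)$. In both cases $\Phi(K_0,0)\gtrsim F(K_0)$.

\section{Proof of Theorem \ref{thm:averages}}\label{app:averages}

Put $q=K_0/n''$, $r=q^{-1/p}$ and $\rho_0=1/2$. Let
\[
X=\frac{\xi+\chi\,r(\theta+\xi')}{6\sqrt{pd}},
\]
where $\xi,\xi'\sim\mathcal N(0,\mathbf I)$ and $\chi\sim\mathrm{Bernoulli}(q)$ are independent. Since $(\E\norm\xi^p)^{1/p}\leq\sqrt{pd}$, the $L^p$ norm of $\norm X$ is at most $1/2$. So Assumption \ref{ass:moment} holds, with $\mu=rq\theta/(6\sqrt{pd})$.

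Let $b_i$ count the samples of user $i$ with $\chi=1$, and let $D_i$ consist of $b_i$ and the average of this user. A private average-based estimator is a private function of $D_1,\ldots,D_n$. The law of $b_i$ does not depend on $\theta$. Given $b_i$, the average is a fixed multiple of a $\mathcal N(b_ir\theta,(m_i+b_ir^2)\mathbf I)$ vector. Thus \eqref{eq:info} holds with
\[
I_i=\frac{b_i^2r^2}{m_i+b_ir^2}\leq\min\left\{b_i,\frac{b_i^2r^2}{m_i}\right\}.
\]
We may take $\alpha_i=m_iq$, with $\beta_i=q$ for the $n''$ users with one sample and $\beta_i=rq\sqrt M$ for the others. By \eqref{eq:v}, $v\geq K_0^2/(K_0+n'rq\sqrt M)^2$, and the right side is at most $1$. Lemma \ref{lem:score} now bounds the worst-case risk from below by a constant times
\[
\frac{(rq)^2}p\cdot\frac{K_0^2}{(K_0+n'rq\sqrt M)^2}\geq\frac1{4p}\min\left\{(rq)^2,\frac{K_0^2}{Mn'^2}\right\}.
\]
Since $(rq)^2=(K_0/n'')^{2-2/p}$, the theorem follows.

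\section{Common Lemmas}

\begin{lem}\label{lem:noise}
We have $\E\norm W^2\leq16K^2$. For $x\geq\epsilon^{-1}\ln(1/\delta)$, we have $\Prob(\norm W>6(K+x))\leq e^{-\epsilon x}$.
\end{lem}

\begin{proof}
In both Gaussian cases, the variance $\sigma^2$ of a coordinate satisfies $\sigma^2d\leq16K^2$ and $\sigma^2\leq16\ln(1/\delta)/\epsilon^2$. By Gaussian concentration, $\norm W\leq\sigma\sqrt d+\sigma\sqrt{2\epsilon x}\leq4K+6x$, except with probability $e^{-\epsilon x}$.

In the remaining case $K=d/\epsilon$, and $\norm W$ has the Gamma law with shape $d$ and scale $2/\epsilon$. So $\E\norm W^2=4d(d+1)/\epsilon^2$ and $\E e^{\epsilon\norm W/4}=2^d$. Markov's inequality gives the tail bound.
\end{proof}

\begin{lem}\label{lem:transfer}
Let $Q$ and $Q'$ be the output laws of a private algorithm on adjacent datasets. For every bounded measurable $f$,
\[
\E_Qf-\E_{Q'}f\leq2\epsilon\sqrt{\E_{Q'}f^2}+2\delta\sup|f| .
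\]
\end{lem}

\begin{proof}
Under DP, integrating Definition \ref{def:dp} over level sets gives $\E_Qf^+\leq e^\epsilon\E_{Q'}f^++\delta\sup|f|$ and $\E_Qf^-\geq e^{-\epsilon}\E_{Q'}f^--\delta\sup|f|$. Subtract, and use $1-e^{-\epsilon}\leq e^\epsilon-1\leq2\epsilon$ and $\E_{Q'}|f|\leq\sqrt{\E_{Q'}f^2}$.

Under CDP, the R\'enyi bound of order two gives $\chi^2(Q_1\Vert Q_1')\leq e^{\epsilon^2}-1\leq2\epsilon^2$. By Cauchy--Schwarz, $\E_{Q_1}f-\E_{Q_1'}f\leq\sqrt2\,\epsilon\,(\E_{Q_1'}f^2)^{1/2}$. Multiply by $1-\delta$ and use $(1-\delta)\E_{Q_1'}f^2\leq\E_{Q'}f^2$. The components $Q_2$ and $Q_2'$ contribute at most $2\delta\sup|f|$.
\end{proof}

\end{document}
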